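Claude

*Autonomous unpublished manuscript*

★

# A Short Proof that Maximum Generalised Entropy Minimises Worst-Case Expected Loss

★

**Abstract**

Suppose that there are finitely many possible worlds, that evidence confines the chance function to a non-empty convex set, and that partitions are weighted so that every proposition counts. Landes and Williamson proved that exactly one normalised belief function then minimises worst-case expected logarithmic loss, namely the function of maximum generalised entropy in the closure of that set. Their proof rests on König's minimax theorem. In this paper we give a self-contained proof which consists of one inequality, obtained from $\log u\le u-1$, and one classical mixing step. It needs no minimax theorem, no differentiation and no concavity of entropy.

The version for sentences of a finite propositional language follows in a few lines. So does the version for non-convex evidence, with one of its hypotheses removed.

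**Contents**

§1 Introduction
§2 Belief over propositions
§3 Belief over sentences
§4 Relationship to earlier proofs
§5 Discussion
References

## §1 Introduction

Objective Bayesianism makes three demands of a rational agent:

**Probability.** Her degrees of belief should form a probability function.

**Calibration.** If her evidence says that the chance function belongs to $\mathbb P^*$, her belief function should belong to the convex hull $\mathbb E=\langle\mathbb P^*\rangle$.

**Equivocation.** Subject to these demands, her beliefs should be sufficiently non-committal.

Landes and Williamson (2013), henceforth LW, trace all three to the single aim of keeping worst-case expected logarithmic loss low. Their main result is their Theorem 24.[^1] For a finite set of worlds, a non-empty convex $\mathbb E$ and an inclusive weighting $g$ of partitions, it states that

$$\arg\sup_{P\in\mathbb E}H_g(P)=\arg\inf_{B\in\mathbb B}\ \sup_{P\in\mathbb E}S_g(P,B).\tag{1}$$

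Here $H_g$ is generalised entropy, $S_g$ is expected logarithmic loss, and $\mathbb B$ is the set of normalised belief functions, which need not be additive. The left-hand side refers to maximisers in the closure $[\mathbb E]$.

The proof in LW is long. It establishes compactness, concavity, convexity, propriety, semicontinuity and connectedness properties, and then invokes a minimax theorem of König (1992). Some of this effort is needed because $\mathbb E$ may fail to be closed while the loss may be infinite.

Our approach is to bound the loss from below by a quantity that is finite and continuous. This one bound carries us to the closure of $\mathbb E$ and settles both uniqueness claims in (1). The matching upper bound comes from mixing the entropy maximiser with another member of $\mathbb E$. That step is not new: it goes back to Topsøe (1979), and is used for general losses by Grünwald and Dawid (2004).

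In §2 we deal with belief over propositions, and in §3 with belief over sentences. In §4 we say what has been borrowed and compare the proof with earlier ones. In §5 we take stock.

Lemma 3 and Theorem 4 together make up the whole proof of (1). Corollary 5 allows the worst case to range over an arbitrary non-empty $\mathbb P^*$, which strengthens LW's Theorem 25. Theorem 8 yields their Theorems 35 and 36 on sentences. No result of LW is used in any proof.

[^1]: Numbered references to LW follow the draft of September 3, 2013. We write $S_g$ for their $S_g^{\log}$.

## §2 Belief over propositions

In §2.1 and §2.2 we recall the framework and prove the inequality on which everything depends. In §2.3 we deduce the main theorem.

Let $\Omega$ be a finite non-empty set of worlds, whose subsets are called propositions. Let $\Pi$ consist of the partitions of $\Omega$ into non-empty propositions, together with $\{\Omega,\emptyset\}$.

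### §2.1. Normalisation

**Definition 1** (*Belief functions*). Let $\mathbb D$ be the set of functions $B:\mathscr P\Omega\to[0,1]$ such that

$$\sum_{F\in\pi}B(F)\le 1\quad\text{for all }\pi\in\Pi.$$

The set $\mathbb B$ of *normalised belief functions* consists of those members of $\mathbb D$ for which equality holds for some $\pi$. The set $\mathbb P$ of *probability functions* consists of those for which it holds for every $\pi$.

Both $\mathbb P$ and $\mathbb D$ are cut out of a cube by finitely many linear equations and weak inequalities, so they are compact and convex. Hence $\mathbb P\subseteq\mathbb B\subseteq\langle\mathbb B\rangle\subseteq\mathbb D$. The sets $\mathbb B$ and $\mathbb P$ are those of LW. Working in the larger set $\mathbb D$ costs nothing, and it will shorten §3.

### §2.2. Score and entropy

We use natural logarithms, with $-\log0=\infty$ and $0\cdot\infty=0$.

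**Definition 2** (*$g$-score and $g$-entropy*). A weighting $g:\Pi\to\mathbb R_{\ge0}$ is *inclusive* if each proposition belongs to some $\pi$ with $g(\pi)>0$. For $P\in\mathbb P$ and $B\in\mathbb D$, the *$g$-score* and the *$g$-entropy* are

$$S_g(P,B):=-\sum_{\pi\in\Pi}g(\pi)\sum_{F\in\pi}P(F)\log B(F),\qquad H_g(P):=S_g(P,P).$$

The score takes values in $[0,\infty]$ and preserves convex combinations in its first argument. The entropy is finite and continuous, because $x\log x$ is continuous on $[0,1]$.

We shall also need a weighted form of the squared Hellinger distance:

$$\Delta_g(P,B):=\sum_{\pi\in\Pi}g(\pi)\sum_{F\in\pi}\Big(\sqrt{P(F)}-\sqrt{B(F)}\Big)^2 .$$

This is finite, continuous and non-negative. For inclusive $g$ it vanishes only when $B=P$.

**Lemma 3** (*Propriety with a remainder*). *For all $P\in\mathbb P$ and $B\in\mathbb D$,*

$$S_g(P,B)\ \ge\ H_g(P)+\Delta_g(P,B).$$

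**Proof:** For $x,y\in(0,1]$, the inequality $\log u\le u-1$ gives

$$-x\log y+x\log x=-2x\log\sqrt{y/x}\ \ge\ 2x-2\sqrt{xy}=(\sqrt x-\sqrt y)^2+(x-y).$$

The inequality between the two ends also holds if $x=0$, when both are $0$, and if $y=0<x$, when the left end is $\infty$.

Put $x=P(F)$ and $y=B(F)$, and sum over $F\in\pi$. The terms $x-y$ add up to $1-\sum_{F\in\pi}B(F)\ge0$, so they may be dropped. Now multiply by $g(\pi)$ and sum over $\pi$. □

### §2.3. Minimising worst-case score

Given $\mathbb E\subseteq\mathbb P$, write $R(B):=\sup_{P\in\mathbb E}S_g(P,B)$ for the worst-case score of $B$.

**Theorem 4** (*Main theorem*). *Let $\mathbb E\subseteq\mathbb P$ be non-empty and convex, and let $g$ be inclusive. Then $H_g$ has a unique maximiser $P^\dagger$ in $[\mathbb E]$, and $P^\dagger$ is the unique minimiser of $R$ in $\mathbb D$, hence also in $\langle\mathbb B\rangle$ and in $\mathbb B$. Moreover, $R(P^\dagger)=H_g(P^\dagger)=\sup_{P\in\mathbb E}H_g(P)$.*

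**Proof:** The set $[\mathbb E]\subseteq\mathbb P$ is compact and convex, and $H_g$ is continuous. Let $P^\dagger$ be any maximiser of $H_g$ in $[\mathbb E]$, and put $h:=H_g(P^\dagger)=\sup_{P\in\mathbb E}H_g(P)$.

*Lower bound.* Let $B\in\mathbb D$. By Lemma 3, $R(B)\ge H_g(P)+\Delta_g(P,B)$ for every $P\in\mathbb E$. The right-hand side is continuous in $P$, so letting $P\to P^\dagger$ gives

$$R(B)\ \ge\ h+\Delta_g(P^\dagger,B).\tag{2}$$

*Upper bound.* Let $P\in\mathbb E$ and $0<t<1$, and put $M_t:=(1-t)P^\dagger+tP\in[\mathbb E]$. Using Lemma 3 in the last step,

$$h\ \ge\ H_g(M_t)=(1-t)S_g(P^\dagger,M_t)+tS_g(P,M_t)\ \ge\ (1-t)h+tS_g(P,M_t).$$

Thus $S_g(P,M_t)\le h$. Now let $t\to0$. Each of the finitely many terms $-g(\pi)P(F)\log M_t(F)$ converges in $[0,\infty]$ to $-g(\pi)P(F)\log P^\dagger(F)$. Hence $S_g(P,P^\dagger)\le h$, and so

$$R(P^\dagger)\le h.\tag{3}$$

By (2) and (3), $R(P^\dagger)=h$. Since $g$ is inclusive, (2) gives $R(B)>h$ for every other $B\in\mathbb D$. So every maximiser of $H_g$ in $[\mathbb E]$ is the unique minimiser of $R$, and in particular there is only one maximiser. □

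This proves (1), together with the stronger form over $\langle\mathbb B\rangle$ that LW establish. Inequality (2) also says how much an agent loses, at the least, by departing from $P^\dagger$.

The evidence itself may determine a set $\mathbb P^*$ that is not convex. LW's Theorem 25 covers this case on the hypothesis that $P^\dagger\in[\mathbb P^*]$, and in their §5.5 they suggest that a more general result should hold. The hypothesis can simply be deleted.

**Corollary 5** (*Arbitrary evidence*). *Let $\mathbb P^*\subseteq\mathbb P$ be non-empty, let $g$ be inclusive, and let $P^\dagger$ maximise $H_g$ in $[\langle\mathbb P^*\rangle]$. Then $P^\dagger$ is the unique minimiser of $\sup_{P\in\mathbb P^*}S_g(P,\cdot)$ in $\mathbb D$, hence also in $\langle\mathbb B\rangle$ and in $\mathbb B$.*

**Proof:** Each $P\in\langle\mathbb P^*\rangle$ is a finite convex combination $\sum_i\lambda_iP_i$ of members of $\mathbb P^*$, and $S_g(P,B)=\sum_i\lambda_iS_g(P_i,B)\le\max_iS_g(P_i,B)$. So the worst cases over $\mathbb P^*$ and over $\langle\mathbb P^*\rangle$ coincide for every $B$. Apply Theorem 4. □

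**Example 6.** Let $\Omega=\{\mathit{Heads},\mathit{Tails}\}$, and suppose that the agent knows only that the coin is either double-headed or double-tailed. Then $\mathbb P^*$ consists of the two point masses, while $P^\dagger$ gives each outcome probability $1/2$. Here $P^\dagger\notin[\mathbb P^*]$, so LW's Theorem 25 does not apply, but Corollary 5 does.

## §3 Belief over sentences

Now let $\Omega$ be the set of states of a finite propositional language $\mathscr L$, and let $S\mathscr L$ be its set of sentences. An agent may believe logically equivalent sentences to different degrees. We shall see that this needs no separate argument. The following restates LW's Definitions 26 and 27 in terms of composition, and adds the analogue of $\mathbb D$.

**Definition 7** (*Belief functions on sentences*). A *representation* is a map $\rho:\mathscr P\Omega\to S\mathscr L$ such that each $\rho(F)$ is true at exactly the states in $F$. A function $C:S\mathscr L\to[0,1]$ belongs

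- to $\mathbb D_{\mathscr L}$ if $C\circ\rho\in\mathbb D$ for all $\rho$;
- to $\mathbb B_{\mathscr L}$ if, in addition, $C\circ\rho\in\mathbb B$ for some $\rho$;
- to $\mathbb P_{\mathscr L}$ if $C\circ\rho\in\mathbb P$ for all $\rho$.

As before, $\mathbb P_{\mathscr L}\subseteq\mathbb B_{\mathscr L}\subseteq\langle\mathbb B_{\mathscr L}\rangle\subseteq\mathbb D_{\mathscr L}$.

Each $P\in\mathbb P$ yields a member of $\mathbb P_{\mathscr L}$, defined by $P_{\mathscr L}(\varphi):=P(\{\omega:\omega\models\varphi\})$, and $P_{\mathscr L}\circ\rho=P$ for all $\rho$. Every $C\in\mathbb P_{\mathscr L}$ arises in this way. Indeed, if $\varphi$ and $\psi$ are equivalent, then $\{\varphi,\neg\varphi\}$ and $\{\psi,\neg\varphi\}$ both represent a partition, so $C(\varphi)=1-C(\neg\varphi)=C(\psi)$. We may therefore regard sets of chance functions, and their hulls and closures, as subsets of $\mathbb P$.

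The score of $C\in\mathbb D_{\mathscr L}$ is its score under the least favourable representation (LW, Definition 32):

$$S_{g,\mathscr L}(P_{\mathscr L},C):=\sup_\rho S_g(P,C\circ\rho).$$

In particular, the entropy $S_{g,\mathscr L}(P_{\mathscr L},P_{\mathscr L})$ of $P_{\mathscr L}$ is just $H_g(P)$.

**Theorem 8.** *Let $\mathbb P^*\subseteq\mathbb P$ be non-empty, let $g$ be inclusive, and let $P^\dagger$ maximise $H_g$ in $[\langle\mathbb P^*\rangle]$. Then $P^\dagger_{\mathscr L}$ is the unique minimiser of $\sup_{P\in\mathbb P^*}S_{g,\mathscr L}(P_{\mathscr L},\cdot)$ in $\mathbb D_{\mathscr L}$, hence also in $\langle\mathbb B_{\mathscr L}\rangle$ and in $\mathbb B_{\mathscr L}$.*

**Proof:** Put $R^*(B):=\sup_{P\in\mathbb P^*}S_g(P,B)$. Exchanging two suprema shows that the quantity to be minimised is $\sup_\rho R^*(C\circ\rho)$. At $C=P^\dagger_{\mathscr L}$ this equals $R^*(P^\dagger)$.

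Any other $C\in\mathbb D_{\mathscr L}$ differs from $P^\dagger_{\mathscr L}$ at some sentence $\varphi$. Choose a representation $\rho$ with $\varphi$ in its range. Then $C\circ\rho\in\mathbb D\setminus\{P^\dagger\}$, so $R^*(C\circ\rho)>R^*(P^\dagger)$ by Corollary 5. □

Taking $\mathbb P^*$ convex gives LW's Theorem 35. The general case gives their Theorem 36, without its hypothesis that the entropy maximiser lies in the closure of the evidence set.

## §4 Relationship to earlier proofs

Two questions remain. What does the proof owe to earlier work, and in what respects is it simpler?

¶ The framework and the theorem are due to LW, who also exploit the fact that beliefs sum to at most one on each partition. For standard entropy and probabilistic beliefs, the result is due to Topsøe (1979); see also Harremoës and Topsøe (2001). In that setting, (3) is a case of the Pythagorean inequality of Csiszár (1975).

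The mixing step that gives (3) belongs to Topsøe's approach. Grünwald and Dawid (2004) use it for general losses, and it is written out for conditional entropy by Farnia and Tse (2016, §7.1.2). For a single partition and probabilistic $B$, Lemma 3 is the familiar fact that Kullback-Leibler divergence dominates squared Hellinger distance (see, e.g., Tsybakov, 2009, Lemma 2.4). Bounding the divergence below by a distance also has a precedent in this problem, since Topsøe uses Pinsker's inequality to make entropy-maximising sequences converge.

So neither ingredient is new. The contribution of this paper is to show that the two suffice for the full theorem, with non-additive beliefs, non-closed evidence and infinite losses all included.

¶ Earlier proofs of the theorem, and of its probabilistic special cases, follow three routes.

The first goes through a minimax theorem. LW's proof is the only one of the full statement that we know of. Besides König's theorem, it draws on their Lemmas 2, 16 and 22, Propositions 8, 17, 19 and 23, and Corollaries 10 and 18. Their extension to sentences needs the further Lemmas 33 and 34. More recently, Kurihara et al. (2026, Theorem 4.1) apply Sion's theorem to truncated simplices. They obtain the case of standard entropy on a compact convex set with a strictly positive member.

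The second route differentiates along a line segment, as in Csiszár (1975) and Predd et al. (2009). The gradient of entropy is infinite where a probability vanishes, so the boundary calls for extra attention. Predd et al., for instance, treat unbounded scores as a separate case.

The third route is the mixing argument, and it is the closest competitor. In the form given by Farnia and Tse, it assumes that the maximiser lies in the evidence set and delivers a saddle point. To reach (1) from there, one has three further tasks, each with its customary tool. Here Lemma 3 performs all three.

| Task | Customary tool | In Theorem 4 |
|---|---|---|
| Exclude other minimisers | Equality case of the Gibbs or log sum inequality | The remainder is positive |
| Pass from $\mathbb E$ to $[\mathbb E]$ | Lower semicontinuity of the score in $P$ | The bound is continuous |
| Exclude other maximisers | Strict concavity of entropy | The minimiser is unique |

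The saving over LW is thus the whole minimax apparatus. The saving over an adaptation of Topsøe's argument is smaller: the mixing step remains, and the work surrounding it is reduced to one lemma.

## §5 Discussion

### §5.1. Summary

For finitely many worlds, non-empty convex evidence and an inclusive weighting, the theorem of Landes and Williamson comes down to two bounds. Every belief function has worst-case score at least the maximum entropy plus its weighted squared Hellinger distance from the entropy maximiser. The entropy maximiser itself has worst-case score at most the maximum entropy. Non-convex evidence and belief over sentences each reduce to this case in a few lines.

### §5.2. Questions for further research

Finiteness of $\Omega$ is used to obtain the maximiser and to take limits term by term. It would be interesting to know how much of the argument survives for predicate languages, which are studied by Landes and Williamson (2015).

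The logarithm enters only through Lemma 3 and through continuity. One may therefore ask which of the other scoring rules for non-additive belief, such as those investigated by Landes (2015), admit a remainder that is equally easy to establish.
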